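# A short convergence proof for a Newton–secant method for variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Jean-Alexis and Piétrus on an implicit Newton–secant method for the inclusion $0\in f(x)+g(x)+F(x)$ in Banach spaces. Suppose that $\nabla f$ and the first order divided difference of $g$ are $p$-Hölder near a solution $x^*$, with $0<p\le1$, that $F$ has closed graph, and that $(f+g+F)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$. Then from every point close to $x^*$ the method has a sequence converging to $x^*$ with order at least $p+1$. We obtain the original error constant from one algebraic identity and a geometric series.

**Keywords:** variational inclusions, divided differences, pseudo-Lipschitz mappings, superlinear convergence.

**Mathematics Subject Classifications:** 49J53, 47H04, 65K10.

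## 1 Introduction

Let $X$ and $Y$ be Banach spaces. This note deals with the approximation of a solution $x^*$ of

$$0\in f(x)+g(x)+F(x), \tag{1}$$

where $f,g\colon X\to Y$ are functions and $F\colon X\to2^Y$ has closed graph. The function $f$ is accessed through its derivative, and $g$ through its divided differences $[x,y;g]$.

For $g=0$, local convergence of Newton's method under a pseudo-Lipschitz assumption is due to Dontchev [4] when $\nabla f$ is Lipschitz, and to Piétrus [13] when it is Hölder. A combination of the Newton and secant methods was introduced for equations by Cătinaş [2] and carried over to (1) by Geoffroy and Piétrus [7]. Jean-Alexis and Piétrus [10] then proposed the implicit scheme

$$0\in f(x_k)+g(x_k)+\big(\nabla f(x_k)+[2x_{k+1}-x_k,x_k;g]\big)(x_{k+1}-x_k)+F(x_{k+1}). \tag{2}$$

Their main theorem gives local convergence of order $p+1$ under the hypotheses recalled in Section 3.

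The proof in [10] uses two results of Dontchev and Hager [5]: a set-valued fixed point theorem, and the invariance of the pseudo-Lipschitz property under linearization. It needs three chains of estimates to apply them. In the last chain, $\|2x''-2x'\|^p\|x''-x_0\|$ is bounded by a fixed multiple of $\|x'-x''\|$, which is not valid for $p<1$. The closest later work is that of Rashid, Wang and Li [14], who repaired a gap in the proof of [10] and weakened the hypotheses. For Newton-type methods with other nonlinear approximations see [8], and for the approach through perturbation theorems for metric regularity see [3, 6].

Our proof starts from the fact that the operator $[2x-u,u;g]$ in (2) is only applied to half the difference of its two nodes. It can therefore be eliminated before anything is estimated. What remains is a single identity, from which the Hölder condition gives both bounds needed for $g$, for every $p\in(0,1]$. Each step of (2) is then solved by successive approximation, written out in full. Neither result of [5] is invoked, and the only outside tool is the mean value inequality.

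The successive approximation is the classical one of Lyusternik [11] and Graves [9], which also underlies [5, 12]. The reformulation (8) of the step is taken from [10]. We have not had access to the full text of [14], so we make no line-by-line comparison with it and claim no priority for the elementary identity.

Section 2 contains the definitions and the identity. Section 3 states and proves the theorem.

## 2 Preliminary results

We write $\mathbb B_r(x)$ for the closed ball of center $x$ and radius $r$, and $\operatorname{Gph}$ for the graph of a set-valued mapping. The first definition goes back to Aubin [1].

**Definition 1.** *A mapping $\Gamma\colon Y\to2^X$ is pseudo-Lipschitz around $(\bar y,\bar x)\in\operatorname{Gph}\Gamma$ if there are $\kappa\ge0$ and $a>0$ such that*

$$\operatorname{dist}(x,\Gamma(y'))\le\kappa\|y'-y\|\qquad\text{for all } y,y'\in\mathbb B_a(\bar y),\quad x\in\Gamma(y)\cap\mathbb B_a(\bar x).$$

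*The infimum of such $\kappa$ is the modulus of $\Gamma$ at this point.*

**Definition 2.** *A first order divided difference of $g$ at two distinct points $x,y$ is a bounded linear operator $[x,y;g]\colon X\to Y$ satisfying*

$$[x,y;g](y-x)=g(y)-g(x).$$

When the nodes in (2) coincide, the operator is applied to the zero vector and the term is read as $0$.

Suppose that $g$ has divided differences on a set $\Omega$. For $u,x,2x-u\in\Omega$, put

$$G_u(x)=g(x)-g(u)-[2x-u,u;g](x-u).$$

In particular, $G_u(u)=0$.

**Lemma 1.** *If $x\ne x'$ and the points $u,x,x',2x-u,2x'-u$ lie in $\Omega$, then*

$$G_u(x')-G_u(x)=\big([x,x';g]-[2x-u,2x'-u;g]\big)(x'-x). \tag{3}$$

PROOF. Since $x-u$ is half of $(2x-u)-u$, Definition 2 gives

$$G_u(x)=g(x)-\tfrac12g(u)-\tfrac12g(2x-u). \tag{4}$$

Hence $G_u(x')-G_u(x)=g(x')-g(x)-\frac12\big(g(2x'-u)-g(2x-u)\big)$, which is (3) by Definition 2 again. ∎

## 3 Convergence analysis

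Let $x^*$ solve (1), let $\Omega$ be a neighborhood of $x^*$, and let $p\in(0,1]$. Let $\hat f$ denote either $f$ itself or its linearization $f(x^*)+\nabla f(x^*)(\,\cdot-x^*)$, and set

$$Q=\hat f+g+F.$$

In both cases $0\in Q(x^*)$. The hypotheses are as follows.

**(H1)** $f$ is Fréchet differentiable on $\Omega$, and for some $L>0$,
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^p\qquad(x,y\in\Omega).$$

**(H2)** $g$ has first order divided differences on $\Omega$, and for some $\nu>0$,
$$\|[x,y;g]-[u,v;g]\|\le\nu\big(\|x-u\|^p+\|y-v\|^p\big)\qquad(x,y,u,v\in\Omega,\ x\ne y,\ u\ne v).$$

**(H3)** $F$ has closed graph, and $Q^{-1}$ is pseudo-Lipschitz around $(0,x^*)$ with modulus $M$.

**Remark 1.** In [10] the pseudo-Lipschitz assumption is stated for $\hat f=f$, while $M$ denotes the modulus for the linearization. The proof below treats both choices at once, so it never has to pass from one to the other. With the linearization, Theorem 1 is [10, Theorem 1] with the same $M$. With $\hat f=f$, it gives convergence directly from the assumption on $(f+g+F)^{-1}$. The differentiability of $g$ at $x^*$, also assumed in [10], is not used.

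**Theorem 1.** *Assume (H1)–(H3), and let $c>M\big(\frac{L}{p+1}+\nu\big)$. There is $\delta>0$ such that every $x_0\in\mathbb B_\delta(x^*)$ is the first term of a sequence $(x_k)$ which satisfies (2), converges to $x^*$, and obeys*

$$\|x_{k+1}-x^*\|\le c\,\|x_k-x^*\|^{p+1}\qquad(k\ge0). \tag{5}$$

We first fix the constants. Put $K=\frac L{p+1}+\nu$, choose $\mu>M$ with $\mu K<c$, and let $\theta=1-\mu K/c\in(0,1)$. Since $\mu>M$, (H3) provides $a>0$ such that, for $z\in\mathbb B_a(x^*)$ and $y,y'\in\mathbb B_a(0)$,

$$y\in Q(z)\ \Longrightarrow\ y'\in Q(z')\ \text{ for some } z' \text{ with }\|z'-z\|\le\mu\|y'-y\|. \tag{6}$$

(If $y'=y$, take $z'=z$.) Choose $\delta>0$ so small that

$$\mathbb B_{3\delta}(x^*)\subset\Omega,\qquad \delta\le\min\{a,\mu a\},\qquad c\delta^p<1,\qquad \mu(L+2\nu)(2\delta)^p\le\theta. \tag{7}$$

PROOF OF THEOREM 1. Suppose that $u=x_k\in\mathbb B_\delta(x^*)$ has been constructed. If $u=x^*$, take $x_{k+1}=x^*$. Otherwise put $\rho=\|u-x^*\|$ and $r=c\rho^{p+1}<\rho$. For $x\in\mathbb B_\rho(x^*)$ we have $2x-u\in\mathbb B_{3\rho}(x^*)\subset\Omega$, so we may define

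$$h(x)=\hat f(x)-f(u)-\nabla f(u)(x-u)+G_u(x).$$

Inclusion (2) with $x_{k+1}=x$ is exactly

$$h(x)\in Q(x). \tag{8}$$

It suffices to solve (8) in $\mathbb B_r(x^*)$. Indeed, the solution satisfies (5) and lies in $\mathbb B_\delta(x^*)$, so the construction continues. It gives $\|x_k-x^*\|\le(c\delta^p)^k\delta\to0$.

*Estimates.* By Lemma 1 and (H2), for $x,x'\in\mathbb B_\rho(x^*)$,

$$\|G_u(x')-G_u(x)\|\le\nu\big(\|x-u\|^p+\|x'-u\|^p\big)\|x'-x\|. \tag{9}$$

Taking $x=u$ and $x'=x^*$ gives $\|G_u(x^*)\|\le\nu\rho^{p+1}$. By (H1),
$$\|f(x^*)-f(u)-\nabla f(u)(x^*-u)\|\le\int_0^1Lt^p\rho^{p+1}\,dt=\frac{L}{p+1}\rho^{p+1}.$$
Since $\hat f(x^*)=f(x^*)$, adding the two bounds yields

$$\mu\|h(x^*)\|\le\mu K\rho^{p+1}=(1-\theta)r. \tag{10}$$

On $\mathbb B_\rho(x^*)$ we have $\|x-u\|\le2\rho$, and so $\|\nabla\hat f(x)-\nabla f(u)\|\le L(2\rho)^p$ for either choice of $\hat f$. The mean value inequality, (9) and (7) then give, on this ball,

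$$\mu\|h(x')-h(x)\|\le\mu(L+2\nu)(2\rho)^p\|x'-x\|\le\theta\|x'-x\|. \tag{11}$$

*Solution of (8).* Starting from $(z_0,y_0)=(x^*,0)$, we construct points $(z_n,y_n)\in\operatorname{Gph}Q$ such that

$$y_{n+1}=h(z_n),\qquad \|z_{n+1}-z_n\|\le\mu\|y_{n+1}-y_n\|\le(1-\theta)\theta^nr. \tag{12}$$

Suppose that the points of index at most $n$ are constructed. Summing (12) shows that $z_0,\dots,z_n\in\mathbb B_r(x^*)\subset\mathbb B_a(x^*)$. The point $y_{n+1}=h(z_n)$ then satisfies the last inequality in (12), by (10) if $n=0$ and by (11) if $n\ge1$. Summing again gives $\|y_n\|,\|y_{n+1}\|\le r/\mu\le a$, so (6) supplies $z_{n+1}$.

By (12), $(z_n)$ is a Cauchy sequence, with a limit $z\in\mathbb B_r(x^*)$. The functions $h$ and $\hat f$ are continuous on this ball. So is $g$, because (H2) bounds its divided differences there. Since $F$ has closed graph, we may pass to the limit in

$$h(z_n)-\hat f(z_{n+1})-g(z_{n+1})\in F(z_{n+1}).$$

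This gives $h(z)\in Q(z)$, and we take $x_{k+1}=z$. ∎

### Concluding remarks

- For $p=1$, estimate (5) is quadratic convergence.

- The constant can be lowered when $p<1$. By (4),
$$G_u(x^*)=\tfrac12\big([u,x^*;g]-[2x^*-u,x^*;g]\big)(x^*-u), \tag{13}$$
so (H2) gives $\|G_u(x^*)\|\le2^{p-1}\nu\rho^{p+1}$. The same proof with $K=\frac L{p+1}+2^{p-1}\nu$ gives Theorem 1 for every $c>M\big(\frac L{p+1}+2^{p-1}\nu\big)$.

- Suppose that $g$ is differentiable at $x^*$ and that the inequality in (H2) is replaced by the centered condition
$$\|[x,y;g]-\nabla g(x^*)\|\le\nu\big(\|x-x^*\|^p+\|y-x^*\|^p\big).$$
The divided differences are still bounded near $x^*$, and (13) still gives $\|G_u(x^*)\|\le\nu\rho^{p+1}$. By (3), $G_u$ is Lipschitz on $\mathbb B_\rho(x^*)$ with constant $2\nu(1+3^p)\rho^p$. Thus (10) and (11) hold for small $\delta$, and Theorem 1 remains true with the same $c$. The bounded second order divided difference required for this variant in [10] is not needed. See also [14] for results under weaker conditions than those of [10].
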